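# Convergence of proximal linearization for Schatten $p$-quasi-norm minimization with definable constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zeng proved that the proximal linearization method (PLM) for Schatten $p$-quasi-norm regularized least squares converges if the nonzero singular values of the iterates are eventually distinct. Constrained models and convergence rates were left open. His proof rests on a positive lower bound for the nonzero singular values, and we show that such a bound can fail under convex constraints. We then prove convergence with neither distinctness nor a lower bound. If the data term, constraints included, is lower semicontinuous and definable in an o-minimal structure containing $t^p$, every bounded PLM sequence has finite length. If the data term is also continuous on its domain, the limit is approximately stationary, and it is stationary under a qualification condition that is automatic for unconstrained least squares. In polynomially bounded structures the rate is at least polynomial. If moreover the data term has a closed domain and is Lipschitz on its bounded subsets, then for almost every linear perturbation all bounded PLM sequences converge linearly, including those that never attain the rank of their limit.

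**Mathematics Subject Classification** 15A60 · 49J52 · 65K05 · 90C26

## 1 Introduction

Let $0<p<1$ and $h=\min\{m,n\}$. This paper is about the problem

$$\min_{X\in\mathbb R^{m\times n}}\ \mathcal P(X):=\mathcal S(X)+g(X),\qquad \mathcal S(X):=\sum_{j=1}^h\sigma_j^p(X),\tag{1}$$

where $\sigma_1(X)\ge\dots\ge\sigma_h(X)$ are the singular values of $X$ and the data term $g$ may take the value $+\infty$. The leading example is

$$g(X)=\frac\lambda2\|\mathcal A(X)-\boldsymbol b\|^2+\delta_{\mathscr D}(X),\tag{2}$$

where $\lambda>0$, $\mathcal A$ is linear, and $\delta_{\mathscr D}$ is the indicator function of a nonempty closed set $\mathscr D$.

For $\mathscr D=\mathbb R^{m\times n}$, Zeng [20] introduced the proximal linearization method (PLM). It linearizes $t^p$ at the nonzero singular values of the iterate $X_k$, forbids the rank to increase, and solves the resulting subproblem inexactly. His main result [20, Theorem 4.16] is that $\{X_k\}$ converges to a critical point provided that

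$$\sigma_1(X_k)>\dots>\sigma_{\operatorname{rank}(X_k)}(X_k)\quad\text{for all large }k.\tag{3}$$

Two questions are left open in [20, Sect. 6]: the rate of convergence, and the theory for (2) with a closed convex set $\mathscr D$.

Other methods for (1) have been analyzed for smooth $g$. Lu and Zhang [14] obtained stationarity of accumulation points for reweighted singular value minimization. Wang, Wang and Yang [19] proved finite rank identification for a smoothed reweighted method, with rates under the Kurdyka–Łojasiewicz (KL) property. Zhang and Peng [21] proved rank invariance for a thresholding method, and linear convergence under further conditions. The recent method of Shen et al. [17] converges to a stationary point when the limiting nonzero singular values are distinct.

The standard route, followed in [20], is to show that the nonzero singular values stay away from zero. Then $t^p$ has a Lipschitz derivative where it is used, and the KL framework of [2] applies. Constraints close this route. In Example 5.1, with $\mathscr D$ compact and convex, a singular value of $X_k$ tends to zero without ever vanishing, for an open set of data. Condition (3) may also be impossible to meet. For instance, the nonzero singular values of a skew-symmetric matrix come in equal pairs.

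We give a different analysis. Assume that $g$ is proper, lower semicontinuous and definable (Assumption 3.1). This covers all proper lower semicontinuous semi-algebraic $g$ and all real $p\in(0,1)$. We prove the following.

1. Every bounded PLM sequence has finite length (Theorem 4.5). Neither (3), nor a lower bound, nor convexity, nor a constraint qualification is needed.
2. If $g$ is continuous on its domain, the limit is approximately stationary. Under a qualification condition it is stationary and its rank is identified in finitely many steps (Theorem 4.6). In particular, [20, Theorem 4.16] holds without (3).
3. In a polynomially bounded structure, the rate is at least polynomial (Theorem 4.8). If in addition $\operatorname{dom}g$ is closed and $g$ is Lipschitz on its bounded subsets, then for almost every matrix $C$ all bounded PLM sequences for $g-\langle C,\cdot\rangle$ converge linearly (Theorem 4.9). For (2) with $\mathscr D$ semi-algebraic and $\mathcal A$ injective, this gives linear convergence for almost every $\boldsymbol b$.

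Several of our tools have known sources. We follow the value of the subproblem, as Bolte and Pauwels [4] do for majorization methods with smooth models. We differentiate it along a worst-case definable curve, as in Kurdyka's proof of the KL inequality [12]. Gradients that blow up at a boundary also occur in Bregman methods, for which iterate convergence was recently obtained through a scaled KL property [6, 7]. The majorization error of PLM, however, depends on ordered singular values and is in general not differentiable at ties.

Generic linear perturbations of semi-algebraic functions were studied by Drusvyatskiy, Ioffe and Lewis [9], who proved quadratic growth at local minimizers. See also [10] for generic linear convergence in nonlinear least squares. Growth of the objective is not enough here, since PLM can converge sublinearly to a minimizer with quadratic growth (Sect. 5). The main step in Theorem 4.9 is to show that, generically, the vanishing singular values are controlled by the majorization error.

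Section 2 shows that the lower bound theory fails under nonnegativity constraints. Section 3 states the algorithm, and Sect. 4 analyzes it. Section 5 gives examples that delimit the results, and Sect. 6 concludes. The Appendix contains the facts (O1)–(O6) from o-minimal geometry that we use.

### Notation

The symbol $\|\cdot\|$ denotes the Euclidean or Frobenius norm, and $\mathscr M_{\le r}$ is the set of matrices of rank at most $r$. We write $\hat\partial$, $\partial$ and $\partial^\infty$ for the regular, limiting and horizon subdifferentials [16], and put

$$\mathscr N(X):=\{N\in\mathbb R^{m\times n}:X^\top N=0,\ NX^\top=0\}.$$

Linear convergence means $\|X_k-X_*\|=O(\zeta^k)$ for some $\zeta<1$. We often use the inequality

$$|\sigma_j(X)-\sigma_j(Z)|\le\|X-Z\|.\tag{4}$$

## 2 Lower bound of singular values

For $\mathscr D=\mathbb R^{m\times n}$, the nonzero singular values of a local minimizer of (1)–(2) are bounded below by a positive constant independent of $\boldsymbol b$ [20, Theorem 2.1]. This extends the vector result of [8]. No such constant exists for nonnegative matrices, even at global minimizers.

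**Theorem 2.1** *Let $\mathscr D$ be the set of entrywise nonnegative $2\times2$ matrices and let $g(X)=\frac\lambda2\|X-B\|^2+\delta_{\mathscr D}(X)$, where*

$$B=\begin{bmatrix}M&2\kappa\\2\kappa&-M-\kappa\end{bmatrix},\qquad \kappa=(4/\lambda)^{1/(2-p)},\qquad M>\kappa .$$

*Then every global minimizer $X$ of (1) satisfies $0<\sigma_2(X)\le 9\kappa^2/(M-\kappa)$.*

***Proof*** Let $B_+$ be $B$ with its negative entry replaced by $0$. From $\mathcal P(X)\le\mathcal P(B_+)$, the subadditivity of $t^p$ and (4),

$$\frac\lambda2\|X-B_+\|^2+\lambda(M+\kappa)x_{22}\le\mathcal S(B_+)-\mathcal S(X)\le2\|X-B_+\|^p .$$

Hence $\|X-B_+\|\le\kappa$ and $x_{11}x_{22}\le(M+\kappa)x_{22}\le2\kappa^p/\lambda=\kappa^2/2$. Since $x_{12},x_{21}\in[\kappa,3\kappa]$, we get $\kappa^2/2\le|\det X|\le9\kappa^2$. Finally, $\sigma_1(X)\ge x_{11}\ge M-\kappa$. □

## 3 Algorithm

The following assumption is in force from now on.

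**Assumption 3.1** The function $g:\mathbb R^{m\times n}\to(-\infty,+\infty]$ is proper and lower semicontinuous. Both $g$ and $t\mapsto t^p$ are definable in one o-minimal structure on the real field.

For a matrix $Z$ of rank $r$ and a matrix $X$, we always write

$$t_j=\sigma_j(Z),\qquad s_j=\sigma_j(X),\qquad w_j=p\,t_j^{p-1}\qquad(1\le j\le r).$$

Thus $0<w_1\le\dots\le w_r$. The proximal linearization of $\mathcal P$ at $Z$, with parameter $\tau>0$, is

$$\mathcal Q(X;Z):=\sum_{j=1}^r\big((1-p)t_j^p+w_js_j\big)+g(X)+\frac\tau2\|X-Z\|^2+\delta_{\mathscr M_{\le r}}(X).\tag{5}$$

Subdifferentials of $\mathcal Q$ are taken in $X$.

**Algorithm 1 (PLM).** Fix $\tau,\rho>0$ and $X_0\in\operatorname{dom}g$. For $k=0,1,\dots$, find $X_{k+1}$ and $Y_{k+1}\in\partial\mathcal Q(X_{k+1};X_k)$ such that

$$\mathcal Q(X_{k+1};X_k)\le\mathcal Q(X_k;X_k),\qquad \|Y_{k+1}\|\le\rho\|X_{k+1}-X_k\|.\tag{6}$$

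We call $\{X_k\}$ a *PLM sequence* and write $w_{k,j}$ for the weights at $Z=X_k$. The sequence is *exact* if each $X_{k+1}$ minimizes $\mathcal Q(\cdot;X_k)$. Such minimizers exist when $g$ is bounded below, and they satisfy (6) with $Y_{k+1}=0$. For unconstrained least squares, $\mathcal Q(\cdot;X_k)$ differs by a constant from the function $\mathcal G_k$ of [20]. So every sequence generated by [20, Algorithm 1] is a PLM sequence.

Define the majorization error by

$$d(s,t):=(1-p)t^p+pt^{p-1}s-s^p,\qquad \Delta(X;Z):=\frac\tau2\|X-Z\|^2+\sum_{j=1}^rd(s_j,t_j).$$

Then

$$\mathcal Q(X;Z)=\mathcal P(X)+\Delta(X;Z)\quad\text{if }\operatorname{rank}(X)\le\operatorname{rank}(Z).\tag{7}$$

**Lemma 3.2** *Let $s\ge0$, $t>0$, $d=d(s,t)$ and $c_p=8/(p(1-p))$. Then $d\ge0$, and*

$$t^{p-2}(s-t)^2\le c_pd\quad\text{if }s\le2t,\tag{8}$$
$$t^{p-1}|s-t|\le\sqrt{c_pd\,t^p}+c_pd,\tag{9}$$
$$t^p\le2s^p+4c_pd.\tag{10}$$

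***Proof*** Taylor's formula gives $d\ge\frac12p(1-p)\max\{s,t\}^{p-2}(s-t)^2$. This proves $d\ge0$ and (8), and hence (9) for $s\le2t$. For $s>2t$, the convexity of $d(\cdot,t)$ and (8) give $d(s,t)/(s-t)\ge d(2t,t)/t\ge t^{p-1}/c_p$, so (9) holds again. Inequality (10) is clear for $s\ge t/2$ and follows from (8) for $s<t/2$. □

## 4 Convergence analysis

### 4.1 Basic convergence properties of PLM

Put $v_k=\mathcal Q(X_{k+1};X_k)$ and $\Delta_k=\Delta(X_{k+1};X_k)$. The next statement parallels [20, Proposition 4.1 and Lemma 4.2]. The difference is that we keep the terms $d(s_j,t_j)$ in the decrease.

**Proposition 4.1** *Every PLM sequence satisfies*

$$v_{k+1}\le\mathcal P(X_{k+1})=v_k-\Delta_k,\tag{11}$$

*and $\operatorname{rank}(X_k)$ equals a constant $\tilde r$ for large $k$. The sequence is bounded if $g$ is bounded below. If it is bounded, then $v_k$ decreases to a finite limit $v_*$.*

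***Proof*** By (6), $v_k\le\mathcal Q(X_k;X_k)=\mathcal P(X_k)$. By induction these values are finite, so the rank does not increase, and (7) gives (11). In particular $\mathcal P(X_k)\le\mathcal P(X_0)$. If $g$ is bounded below, then $\mathcal P$ is coercive, which gives boundedness. The last claim holds because the lower semicontinuous function $\mathcal P$ is bounded below on bounded sets. □

### 4.2 Singular value functions and definable functions

Let $f:\mathbb R^h\to(-\infty,+\infty]$ be invariant under permutations and sign changes of the coordinates. By Lewis and Sendov [13, Theorem 7.1], $\hat\partial(f\circ\boldsymbol\sigma)(X)$ consists of the matrices $U\operatorname{diag}(\boldsymbol y)V^\top$, where $X=U\operatorname{diag}(\boldsymbol\sigma(X))V^\top$ is a full singular value decomposition (SVD) and $\boldsymbol y\in\hat\partial f(\boldsymbol\sigma(X))$. The same formula holds for $\partial$.

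As in [20, Lemma 4.6], it follows that for $X=\sum_{j\le r}\sigma_j\boldsymbol u_j\boldsymbol v_j^\top$ of rank $r$,

$$\hat\partial\mathcal S(X)=\partial\mathcal S(X)=\Gamma(X)+\mathscr N(X),\qquad\Gamma(X):=\sum_{j\le r}p\sigma_j^{p-1}\boldsymbol u_j\boldsymbol v_j^\top.\tag{12}$$

On the matrices of rank $r$, we have locally $\Gamma(X)=X\phi(X^\top X)$ for a continuous scalar function $\phi$. So $\Gamma$ does not depend on the SVD and is continuous on that set.

The next lemma allows repeated singular values.

**Lemma 4.2** *Let $0<w_1\le\dots\le w_r$ and $\mathcal W=\sum_{j\le r}w_j\sigma_j+\delta_{\mathscr M_{\le r}}$. If $\operatorname{rank}(X)=r$ and $G\in\hat\partial\mathcal W(X)$, then $G\in\sum_{j\le r}w_j\boldsymbol u_j\boldsymbol v_j^\top+\mathscr N(X)$ for some SVD $X=\sum_{j\le r}\sigma_j(X)\boldsymbol u_j\boldsymbol v_j^\top$.*

***Proof*** Let $f(\boldsymbol x)=\mathcal W(\operatorname{diag}(\boldsymbol x))$ and $\boldsymbol\sigma=\boldsymbol\sigma(X)$. For small $\boldsymbol z$ supported in $\{1,\dots,r\}$, the rearrangement inequality gives $f(\boldsymbol\sigma+\boldsymbol z)\le f(\boldsymbol\sigma)+\sum_{j\le r}w_jz_j$. Hence every $\boldsymbol y\in\hat\partial f(\boldsymbol\sigma)$ has $y_j=w_j$ for $j\le r$. Now apply the Lewis–Sendov formula. □

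For unconstrained least squares, this observation is all that is needed to remove (3) from the argument of [20]. With constraints there is no exact sum rule for $\partial\mathcal Q$, and we use a chain rule along curves instead.

For $0\le r\le h$, the function

$$\mathcal F_r(X,\boldsymbol w):=\sum_{j\le r}w_j\sigma_j(X)+g(X)+\delta_{\mathscr M_{\le r}}(X)$$

is lower semicontinuous and definable on $\mathbb R^{m\times n}\times\mathbb R^r$. Fix a partition of its domain into strata as in (O5). For a matrix $C$, let $\mathcal P_C$ and $\mathcal Q_C$ denote (1) and (5) with $g$ replaced by $g-\langle C,\cdot\rangle$.

**Lemma 4.3** *Let $(Z,X,C,\tau)$ be a $C^1$ curve along which $\operatorname{rank}(Z)=r$, the $t_j$ are $C^1$, and $(X,\boldsymbol w)$ stays in one stratum of $\mathcal F_r$. At each point of the curve and for every $Y\in\partial\mathcal Q_C(X;Z)$, the derivative of $\mathcal Q_C(X;Z)$ along the curve equals*

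$$\langle Y,\dot X\rangle+\tau\langle Z-X,\dot Z\rangle+p(1-p)\sum_{j\le r}t_j^{p-2}(t_j-s_j)\dot t_j-\langle X,\dot C\rangle+\frac{\dot\tau}2\|X-Z\|^2.\tag{13}$$

***Proof*** Let $\boldsymbol s=(s_1,\dots,s_r)$. By (4),

$$\mathcal F_r(X',\boldsymbol w')=\mathcal F_r(X',\boldsymbol w)+\langle\boldsymbol w'-\boldsymbol w,\boldsymbol s\rangle+O(\|\boldsymbol w'-\boldsymbol w\|\,\|X'-X\|).$$

So if $G$ is a regular subgradient of $\mathcal F_r(\cdot,\boldsymbol w)$ at $X$, then $(G,\boldsymbol s)\in\hat\partial\mathcal F_r(X,\boldsymbol w)$. Passing to limits with $\boldsymbol w$ fixed, we obtain the same statement for limiting subgradients. Since

$$\mathcal Q_C(X;Z)=\mathcal F_r(X,\boldsymbol w)+(1-p)\sum_{j\le r}t_j^p+\frac\tau2\|X-Z\|^2-\langle C,X\rangle,$$

this applies to $G=Y+C-\tau(X-Z)$. By (O5), the derivative of $\mathcal F_r$ along the curve is $\langle G,\dot X\rangle+\langle\boldsymbol s,\dot{\boldsymbol w}\rangle$, where $\dot w_j=p(p-1)t_j^{p-2}\dot t_j$. Adding the derivatives of the other three terms gives (13). □

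### 4.3 Global convergence of PLM

Fix $\tau,\rho,R>0$. Call a triple $(Z,X,Y)$ *admissible* if

$$\|Z\|,\|X\|\le R,\qquad \mathcal Q(X;Z)<+\infty,\qquad Y\in\partial\mathcal Q(X;Z),\qquad\|Y\|\le\rho\|X-Z\|.$$

For a level $v\in\mathbb R$ and $\varepsilon>0$, let

$$\mu(\varepsilon):=\min\Big\{\varepsilon,\ \inf\{\Delta(X;Z):(Z,X,Y)\text{ admissible},\ \mathcal Q(X;Z)=v+\varepsilon\}\Big\},\tag{14}$$

with $\inf\emptyset=+\infty$. The next lemma replaces both the KL inequality and the lower bound.

**Lemma 4.4** *There is $\eta>0$ such that $\mu$ is positive and nondecreasing on $(0,\eta)$ and $\int_0^\eta\mu(\varepsilon)^{-1/2}\,\mathrm d\varepsilon<\infty$.*

***Proof*** The function $\mu$ is definable. If $\mu(\varepsilon)=\varepsilon$ for all small $\varepsilon$, there is nothing to prove. Otherwise, on some interval $(0,\eta)$, $\mu$ equals the infimum in (14), and either $\mu\equiv0$ or $\mu>0$. Put $\bar\mu(\varepsilon)=\varepsilon^2$ in the first case and $\bar\mu=\mu$ in the second.

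By (O3) there is a definable curve of admissible triples $(Z,X,Y)(\varepsilon)$ with

$$\mathcal Q(X;Z)=v+\varepsilon,\qquad\Delta:=\Delta(X;Z)\le2\bar\mu(\varepsilon).$$

After decreasing $\eta$, we may assume that $Z$ has constant rank $r$ and that $(X,\boldsymbol w)$ stays in one stratum. By (O2), we may also assume that the $t_j$ and all entries of $X$ and $Z$ are $C^1$ and monotone. They are bounded, so their derivatives are integrable. Lemma 4.3 gives

$$1=\langle Y,\dot X\rangle+\tau\langle Z-X,\dot Z\rangle+p(1-p)\sum_{j\le r}E_j,\qquad E_j:=t_j^{p-2}(t_j-s_j)\dot t_j .$$

The first two terms together are at most $\sqrt{2\Delta/\tau}\,(\rho\|\dot X\|+\tau\|\dot Z\|)$. For $E_j$ there are two cases.

Suppose that $t_j$ has a positive limit as $\varepsilon\downarrow0$. Then $t_j^{p-2}$ is bounded near $0$, and (4) gives $E_j\le c\sqrt\Delta\,|\dot t_j|$ for a constant $c$.

Suppose that $t_j\to0$. Then $\dot t_j\ge0$, because $t_j$ is positive and monotone. Where $s_j\ge t_j$, we therefore have $E_j\le0$. Where $s_j<t_j$, (8) applies. At all points,

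$$E_j\le\sqrt{c_p\Delta}\;t_j^{p/2-1}\dot t_j=\sqrt{c_p\Delta}\;\frac2p\,\frac{\mathrm d}{\mathrm d\varepsilon}t_j^{p/2},$$

and the last derivative is integrable.

Thus $1\le\sqrt\Delta\,\ell(\varepsilon)$ for a function $\ell$ integrable near $0$, so $\bar\mu^{-1/2}\le\sqrt2\,\ell$. Since $1/\varepsilon$ is not integrable, the case $\mu\equiv0$ does not occur, and $\mu^{-1/2}$ is integrable. Finally, $\mu$ is positive, tends to $0$, and is monotone near $0$ by (O2). Hence it is nondecreasing there. □

**Theorem 4.5** *Under Assumption 3.1, every bounded PLM sequence satisfies $\sum_k\|X_{k+1}-X_k\|<\infty$. In particular, it converges.*

***Proof*** Choose $R\ge\sup_k\|X_k\|$, so that each $(X_k,X_{k+1},Y_{k+1})$ is admissible. Take $v=v_*$ in (14), and put $\varepsilon_k=v_k-v_*$. If some $\varepsilon_k$ is zero, then (11) shows that the sequence is eventually constant. Otherwise $\varepsilon_k\in(0,\eta)$ for large $k$, and

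$$\varepsilon_k-\varepsilon_{k+1}\ge\Delta_k\ge\mu(\varepsilon_k)>0.\tag{15}$$

As $\mu$ is nondecreasing,

$$\sqrt{\tau/2}\,\|X_{k+1}-X_k\|\le\sqrt{\Delta_k}\le\frac{\varepsilon_k-\varepsilon_{k+1}}{\sqrt{\mu(\varepsilon_k)}}\le\int_{\varepsilon_{k+1}}^{\varepsilon_k}\mu^{-1/2}.$$

Summing and using Lemma 4.4, we obtain for large $k$

$$\sum_{i\ge k}\|X_{i+1}-X_i\|\le\sqrt{2/\tau}\int_0^{\varepsilon_k}\mu^{-1/2}<\infty.\tag{16}$$

□

We turn to the properties of the limit. Part 2 below is approximate stationarity, a necessary condition for local minimality that requires no qualification; see [11]. The passage from part 2 to part 3 is the usual normalization argument.

**Theorem 4.6** *Let $X_*$ be the limit of a bounded PLM sequence, and let $r_*=\operatorname{rank}(X_*)$.*

1. *If the sequence is exact, then $X_*$ minimizes $\mathcal Q(\cdot;X_*)$ and $0\in\hat\partial(\mathcal P+\delta_{\mathscr M_{\le r_*}})(X_*)$.*
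2. *If $g$ is continuous on its domain, then there are $\hat X_k\to X_*$ of rank $r_*$ and $X_k'\to X_*$ such that $\operatorname{dist}\big(0,\hat\partial\mathcal S(\hat X_k)+\hat\partial g(X_k')\big)\to0$.*
3. *If $g$ is continuous on its domain and*
$$\partial^\infty g(X_*)\cap\mathscr N(X_*)=\{0\},\tag{17}$$
*then $\operatorname{rank}(X_k)=r_*$ for large $k$, and $0\in\partial\mathcal S(X_*)+\partial g(X_*)$.*

***Proof*** By lower semicontinuity, $X_*\in\operatorname{dom}g$ and $r_*\le\tilde r$.

1\. Let $X\in\mathscr M_{\le r_*}\cap\operatorname{dom}g$. Then $\mathcal P(X_{k+1})\le v_k\le\mathcal Q(X;X_k)$. The weights $w_{k,j}$ with $j>r_*$ multiply zero singular values of $X$, so $\mathcal Q(X;X_k)\to\mathcal Q(X;X_*)$. Therefore $\mathcal Q(X_*;X_*)=\mathcal P(X_*)\le\mathcal Q(X;X_*)$. The second claim follows from (7) and $\Delta(X;X_*)=O(\|X-X_*\|^2)$.

2\. We use the fuzzy sum rule [5, Theorem 3.3.3]. If $f_1,f_2$ are lower semicontinuous on a Euclidean space and $G\in\hat\partial(f_1+f_2)(X)$, then $G$ is a limit of sums $G_1+G_2$ with $G_i\in\hat\partial f_i(X^{(i)})$ and $X^{(i)}\to X$. By a diagonal argument, the same holds for $G\in\partial(f_1+f_2)(X)$.

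For large $k$, let $\mathcal W_k$ be the function of Lemma 4.2 with weights $w_{k,1},\dots,w_{k,\tilde r}$. The matrices $Y_{k+1}-\tau(X_{k+1}-X_k)$ lie in $\partial(\mathcal W_k+g)(X_{k+1})$ and tend to $0$. Hence there are $\tilde X_k,X_k'\to X_*$, $\tilde G_k\in\hat\partial\mathcal W_k(\tilde X_k)$ and $G_k'\in\hat\partial g(X_k')$ with $\tilde G_k+G_k'\to0$. We take $\tilde X_k$ so close to $X_{k+1}$ that it has rank $\tilde r$.

By Lemma 4.2, $\tilde G_k\in\sum_{j\le\tilde r}w_{k,j}\boldsymbol u_j\boldsymbol v_j^\top+\mathscr N(\tilde X_k)$ for some SVD of $\tilde X_k$. Set

$$\hat X_k=\sum_{j\le r_*}\sigma_j(\tilde X_k)\boldsymbol u_j\boldsymbol v_j^\top,\qquad N_k=\tilde G_k-\sum_{j\le r_*}w_{k,j}\boldsymbol u_j\boldsymbol v_j^\top\in\mathscr N(\hat X_k).$$

Then $\hat X_k\to X_*$. For $j\le r_*$, both $w_{k,j}$ and $p\sigma_j^{p-1}(\hat X_k)$ tend to $p\sigma_j^{p-1}(X_*)$. Consequently

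$$\Gamma(\hat X_k)+N_k+G_k'\to0,\tag{18}$$

and (12) proves the claim.

3\. We have $g(X_k')\to g(X_*)$ and $\Gamma(\hat X_k)\to\Gamma(X_*)$. Suppose that $\{N_k\}$ is unbounded. Dividing (18) by $\|N_k\|$ and passing to a subsequence gives a matrix of norm one in $\partial^\infty g(X_*)\cap\mathscr N(X_*)$, contrary to (17). So $\{N_k\}$ is bounded.

If $\tilde r>r_*$, then $\|N_k\|\ge w_{k,\tilde r}\to\infty$. Hence $\tilde r=r_*$. A subsequential limit in (18) now gives $0\in\Gamma(X_*)+\mathscr N(X_*)+\partial g(X_*)$. □

**Corollary 4.7** *Let $g$ be given by (2), with $\mathscr D$ closed and definable. Then every PLM sequence converges. If $\mathscr D$ is convex and its normal cone at the limit $X_*$ meets $\mathscr N(X_*)$ only in $0$, then $0\in\partial\mathcal P(X_*)$. This is always the case for $\mathscr D=\mathbb R^{m\times n}$.*

***Proof*** Since $g\ge0$, the sequence is bounded. For convex $\mathscr D$, we have $\partial g=\hat\partial g$, and $\partial^\infty g(X_*)$ is the normal cone. Apply Theorem 4.5, Theorem 4.6, (12) and the inclusion $\hat\partial\mathcal S+\hat\partial g\subseteq\hat\partial\mathcal P$. □

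### 4.4 Convergence rate of PLM

**Theorem 4.8** *Let $\{X_k\}$ be a bounded PLM sequence with limit $X_*$, and let $\mu$ be as in the proof of Theorem 4.5.*

1. *If $\lim_{\varepsilon\downarrow0}\mu(\varepsilon)/\varepsilon>0$, then $\{X_k\}$ converges linearly.*
2. *If the structure is polynomially bounded, then $\|X_k-X_*\|=O(k^{-\alpha})$ for some $\alpha>0$.*

***Proof*** We may assume that all $\varepsilon_k$ are positive. The recursions below are the standard ones [1].

In part 1, $\mu(\varepsilon)\ge c\varepsilon$ near $0$ for some $c>0$. Then (15) gives $\varepsilon_{k+1}\le(1-c)\varepsilon_k$ for large $k$, and (16) gives $\|X_k-X_*\|=O(\sqrt{\varepsilon_k})$.

In part 2, (O6) and Lemma 4.4 give $\mu(\varepsilon)\ge c\varepsilon^\beta$ near $0$ for some $c>0$ and $\beta\in(1,2)$. By convexity and (15),

$$\varepsilon_{k+1}^{1-\beta}-\varepsilon_k^{1-\beta}\ge(\beta-1)\varepsilon_k^{-\beta}(\varepsilon_k-\varepsilon_{k+1})\ge c(\beta-1).$$

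So $\varepsilon_k=O(k^{-1/(\beta-1)})$, and (16) gives $\|X_k-X_*\|=O(\varepsilon_k^{1-\beta/2})$. □

We now show that the first case is the typical one. Condition (17) is not assumed, and the weights may be unbounded.

**Theorem 4.9** *Let Assumption 3.1 hold with a polynomially bounded structure. Suppose that $\operatorname{dom}g$ is closed and that $g$ is Lipschitz on bounded subsets of $\operatorname{dom}g$. Then there is a definable, nowhere dense set $\mathscr E\subset\mathbb R^{m\times n}$ of measure zero with the following property. For every $C\notin\mathscr E$ and all $\tau,\rho>0$, every bounded PLM sequence for $\mathcal P_C$ converges linearly.*

***Proof*** Define $\mu$ by (14) with $\mathcal Q_C$ in place of $\mathcal Q$. The limit of $\mu(\varepsilon)/\varepsilon$ as $\varepsilon\downarrow0$ exists by (O2). Let $\mathscr E$ be the set of all $C$ for which this limit is $0$ for some $\tau,\rho,R>0$ and $v\in\mathbb R$. This set is definable. By Theorem 4.8 and (O4), it suffices to show that $\mathscr E$ has empty interior. Suppose that it contains an open ball $\mathscr U$.

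*Step 1: a smooth family of admissible triples.* By (O3), choose $\tau,\rho,R,v$ as definable functions of $C\in\mathscr U$. For small $\varepsilon$, choose definably an admissible triple $(Z,X,Y)(C,\varepsilon)$ at level $v(C)+\varepsilon$ with $\Delta:=\Delta(X;Z)\le\mu(\varepsilon)+\varepsilon^2$. For each fixed $C$ we then have

$$\mathcal Q_C(X;Z)=v(C)+\varepsilon,\qquad\Delta=o(\varepsilon)\quad(\varepsilon\downarrow0).\tag{19}$$

By (O2) and (19), $X$ and $Z$ have a common limit $\bar X(C)$ as $\varepsilon\downarrow0$. The set $\operatorname{dom}g$ is closed and $\mathcal P$ is continuous on it. So (7) gives

$$v(C)=\mathcal P_C(\bar X(C)).\tag{20}$$

Put $\bar\sigma_j=\sigma_j(\bar X)$. By (O4) and Lemma 7.1, we can shrink $\mathscr U$ and find $\eta>0$ such that the following hold on $\mathscr U\times(0,\eta)$:

- $\operatorname{rank}(Z)=r$ and $\operatorname{rank}(\bar X)=\bar r\le r$ are constant, and $(X,\boldsymbol w)$ stays in one stratum of $\mathcal F_r$;
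- $X,Z,t_j$ are $C^1$ in $(C,\varepsilon)$, and $\tau,v,\bar X,\bar\sigma_j$ are $C^2$ in $C$;
- at every $C\in\mathscr U$, estimate (26) holds for each $t_j-\bar\sigma_j$ and each entry of $X-\bar X$ and $Z-\bar X$.

*Step 2: differentiating the level.* Fix $C\in\mathscr U$. All estimates below are for $\varepsilon\downarrow0$, with constants that may depend on $C$. Put

$$e=\|X-\bar X\|+\|Z-\bar X\|,\qquad T=\sum_{\bar r<j\le r}t_j^p,\qquad\omega=\sqrt\Delta\,\big(e+\sqrt T+\sqrt\Delta\big).$$

The quantities $e,T,\Delta$ tend to $0$, so $\Delta\le\omega=O(\sqrt\Delta)$.

Let $D$ be either $\varepsilon\,\partial/\partial\varepsilon$ or the derivative with respect to $C$ in a fixed direction $H$. By (26) and (4),

$$DX=D\bar X+O(e),\qquad DZ=D\bar X+O(e),$$
$$|Dt_j|\le\|D\bar X\|+O(e)\quad(j\le\bar r),\qquad Dt_j=O(t_j)\quad(j>\bar r).$$

Apply $D$ to the equality in (19), using (13). The quantities $\|Y\|$, $\|X-Z\|$ and $|t_j-s_j|$ are $O(\sqrt\Delta)$, and $t_j^{p-2}$ is bounded for $j\le\bar r$. For $j>\bar r$, (9) gives

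$$t_j^{p-2}|t_j-s_j|\,|Dt_j|=O\big(t_j^{p-1}|t_j-s_j|\big)=O\big(\sqrt{\Delta T}+\Delta\big).$$

The term containing $D\tau$ is $O(\Delta)$. Altogether,

$$D(v+\varepsilon)+\langle X,DC\rangle=O\big(\sqrt\Delta\,\|D\bar X\|+\omega\big).\tag{21}$$

For $D=\varepsilon\,\partial/\partial\varepsilon$ this says that

$$\varepsilon=O(\omega).\tag{22}$$

For the derivative in the direction $H$, letting $\varepsilon\downarrow0$ in (21) gives $\langle\nabla v(C)+\bar X(C),H\rangle=0$. Since $C$ and $H$ are arbitrary, $\bar X=-\nabla v$ on $\mathscr U$. Therefore the derivative $J$ of $\bar X$ at $C$ is self-adjoint, and (21) becomes

$$\langle X-\bar X,H\rangle=O\big(\sqrt\Delta\,\|JH\|+\omega\big).\tag{23}$$

*Step 3: a nearby feasible matrix of rank $\bar r$.* Apply (23) to an orthonormal basis of eigenvectors of $J$. We find that

$$e=O(\sqrt\Delta),\tag{24}$$

and that the component of $X-\bar X$ in $\ker J$ is $O(\omega)$. The remaining component lies in the range of $J$. It equals $JH_\varepsilon$ for some $H_\varepsilon=O(\sqrt\Delta)$.

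Let $\hat X=\bar X(C+H_\varepsilon)$. For small $\varepsilon$ this matrix is defined, lies in $\operatorname{dom}g$ and has rank $\bar r$. Taylor's formula gives $\hat X=\bar X(C)+JH_\varepsilon+O(\Delta)$, so

$$\|X-\hat X\|=O(\omega).\tag{25}$$

Using (20) at $C+H_\varepsilon$ and $\bar X=-\nabla v$, we also get

$$\mathcal P_C(\hat X)=v(C+H_\varepsilon)-\langle H_\varepsilon,\nabla v(C+H_\varepsilon)\rangle=v(C)+O(\Delta).$$

On the other hand, $\mathcal P_C(X)=v(C)+\varepsilon-\Delta$. By (22), $\mathcal P_C(X)-\mathcal P_C(\hat X)=O(\omega)$.

*Step 4: the vanishing singular values.* The function $\Phi=\sum_{j\le\bar r}\sigma_j^p+g-\langle C,\cdot\rangle$ is Lipschitz on $\operatorname{dom}g$ near $\bar X(C)$. By Step 3,

$$\sum_{\bar r<j\le r}s_j^p=\big(\mathcal P_C(X)-\mathcal P_C(\hat X)\big)-\big(\Phi(X)-\Phi(\hat X)\big)=O(\omega).$$

Now (10) gives $T=O(\omega)$. Substituting this and (24) into the definition of $\omega$, we obtain $\omega=O(\Delta+\sqrt{\Delta\omega})$, and hence $\omega=O(\Delta)$. By (22), $\varepsilon=O(\Delta)$. This contradicts (19). □

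**Corollary 4.10** *Let $g$ be given by (2), with $\mathscr D$ closed and semi-algebraic. Then every PLM sequence converges at least at a polynomial rate. If $\mathcal A$ is injective, then for almost every $\boldsymbol b$, every PLM sequence converges linearly, for all $X_0\in\mathscr D$ and $\tau,\rho>0$.*

***Proof*** The sequences are bounded by Proposition 4.1, so Theorem 4.8 gives the first claim. For the second, apply Theorem 4.9 to $g_0=\frac\lambda2\|\mathcal A(\cdot)\|^2+\delta_{\mathscr D}$. Up to a constant, $g=g_0-\langle\lambda\mathcal A^*(\boldsymbol b),\cdot\rangle$. The linear map $\lambda\mathcal A^*$ is surjective, so the preimage of $\mathscr E$ has measure zero. □

Injectivity holds for denoising, for uniquely solvable Sylvester equations, and for periodic convolutions whose discrete Fourier transform has no zero.

## 5 Examples

**Example 5.1** For $q>1$, consider the compact convex set

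$$\mathscr D=\{\operatorname{diag}(1+a,y):0\le a\le1,\ a^q\le y\le1\}.$$

Let $g(X)=\frac12\|X-B\|^2+\delta_{\mathscr D}(X)$ with $b_{11}>1+p$ and $b_{22}\le0$, and let $X_*=\operatorname{diag}(1,0)$. This $g$ satisfies the hypotheses of Theorem 4.9.

On $\mathscr D$ we have $\sigma_1=1+a$ and $\sigma_2=y$, so the subproblems are strongly convex. Suppose that $X_k=\operatorname{diag}(1+a_k,a_k^q)$, where $a_k>0$ is so small that $w_{k,2}=pa_k^{q(p-1)}\ge2\tau$. The $y$-derivative of the subproblem is then at least $w_{k,2}/2$. Hence the exact step is $X_{k+1}=\operatorname{diag}(1+a_{k+1},a_{k+1}^q)$, where $a_{k+1}$ minimizes a convex function on $[0,1]$ with derivative

$$\psi_k(a)=w_{k,1}+1+a-b_{11}+\tau(a-a_k)+qa^{q-1}\big(w_{k,2}+a^q-b_{22}+\tau(a^q-a_k^q)\big).$$

As $w_{k,1}\le p$, we have $\psi_k(0)<0$. Thus $a_{k+1}>0$ and $\psi_k(a_{k+1})\le0$.

*(a) For $q<1/p$, the rank is not identified.* From $\psi_k(a_{k+1})\le0$ we get $\frac q2w_{k,2}a_{k+1}^{q-1}\le b_{11}+\tau$. So $a_{k+1}\le c\,a_k^{q(1-p)/(q-1)}$ for a constant $c$, and the exponent exceeds $1$. For small $a_0$, all iterates have rank two and converge to $X_*$, which has rank one. This happens for an open set of matrices $B$, so a generic perturbation does not restore the lower bound.

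*(b) For $q=1/p$, the exceptional set is needed.* Let $B=\operatorname{diag}(2+p,0)$. On $\mathscr D$,

$$\mathcal P(X)-\mathcal P(X_*)=\big((1+a)^p-1-pa\big)+(y^p-a)+\tfrac12(a^2+y^2)\ge\tfrac38\|X-X_*\|^2.$$

Here $qa^{q-1}w_{k,2}=(a/a_k)^{q-1}$, which gives $\psi_k(a_k)\ge w_{k,1}-p+a_k\ge\frac34a_k$. Hence $0<a_{k+1}<a_k$ and $\psi_k(a_{k+1})=0$. A positive limit of $a_k$ would force $\psi_k(a_k)\to0$, so $a_k\to0$. The equation $\psi_k(a_{k+1})=0$ then reads $(a_{k+1}/a_k)^{q-1}=1+o(1)$. Convergence is not linear, although $\mathcal P$ grows quadratically at $X_*$.

*(c) For $q>1/p$, criticality needs a qualification.* The matrix $X_*$ is the only element of $\mathscr D$ of rank one. So the constant sequence $X_k=X_*$ is an exact PLM sequence. At points with $y>a^q$, decreasing $y$ decreases $\mathcal P$ at a rate of at least $p$. Along the curve $y=a^q$, the derivative of $\mathcal P$ in $a$ tends to $1+p-b_{11}<0$ as $a\downarrow0$. The regular subgradients of $\mathcal P$ near $X_*$ are therefore bounded away from $0$, and $0\notin\partial\mathcal P(X_*)$.

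**Example 5.2** Continuity cannot replace the Lipschitz condition in Theorem 4.9. Let $m=n=1$ and $g(x)=x-x^p+\delta_{[0,1]}(x)$, so that $\mathcal P_C(x)=(1-C)x$ on $[0,1]$. For $C<1$ and $x_0>0$, the subproblems are strictly convex. Their minimizers satisfy $0<x_{k+1}<x_k$ and

$$px_{k+1}^{p-1}-px_k^{p-1}=1-C+\tau(x_{k+1}-x_k).$$

Summation gives $x_k\sim((1-C)k/p)^{-1/(1-p)}$. So convergence is sublinear for every $C<1$.

## 6 Conclusion

Bounded PLM sequences converge for every lower semicontinuous definable data term, although constraints can destroy both the distinctness and the lower bound of the singular values. In polynomially bounded structures the rate is at least polynomial. When the data term is also Lipschitz on bounded parts of a closed domain, the rate is linear for almost every linear perturbation.

Our results concern the outer iteration (6). We have not studied inner solvers for the constrained subproblems, and the constants and exponents in the rates are not explicit. Example 5.1(c) indicates that reaching critical points without (17) would require steps that can increase the rank.

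## 7 Appendix

We refer to [18] for o-minimal structures on the real field. Such a structure is *polynomially bounded* if every definable function $\mathbb R\to\mathbb R$ is $O(t^N)$ as $t\to+\infty$ for some $N$. The semi-algebraic sets and all real powers $t^\alpha$, $t>0$, are definable in one polynomially bounded o-minimal structure [15]. Facts (O1)–(O4) can be found in [18].

**(O1)** Sets described by first-order formulas in definable data are definable. This covers singular values, infima, limits and subdifferentials of definable families.

**(O2)** A definable function on $(0,\eta)$ is $C^1$ and monotone on some $(0,\eta')$. In particular it has a limit in $[-\infty,+\infty]$ at $0$. In a definable family of subsets of $\mathbb R$, the number of connected components is uniformly bounded.

**(O3)** A definable family of nonempty sets has a definable selection.

**(O4)** Finitely many definable sets and functions admit a compatible finite decomposition into $C^2$ cells on which the functions are $C^2$. We use two consequences. First, a definable set with empty interior is nowhere dense and has measure zero. Second, let $\mathscr U$ be an open ball and $\eta(\cdot)$ a positive definable function on it. Given a finite definable partition of $\{(\boldsymbol c,\varepsilon):\boldsymbol c\in\mathscr U,\ 0<\varepsilon<\eta(\boldsymbol c)\}$ and finitely many definable functions on this set, some product $\mathscr U'\times(0,\eta')$, with $\mathscr U'$ an open ball, lies in one part and the functions are $C^2$ on it.

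**(O5)** (Projection formula [3, Corollary 9].) The domain of a lower semicontinuous definable function $f$ has a finite partition into definable $C^1$ submanifolds, called strata, on which $f$ is $C^1$. For each $x$, the projection of any element of $\partial f(x)$ onto the tangent space of the stratum through $x$ is the gradient of $f$ along that stratum.

**(O6)** ([15, Proposition 5.2].) Let $f(\boldsymbol c,\varepsilon)$ be definable in a polynomially bounded structure. There are finitely many definable powers $\varepsilon^{\alpha_1},\dots,\varepsilon^{\alpha_l}$ with the following property. For each $\boldsymbol c$, either $f(\boldsymbol c,\varepsilon)=0$ for all small $\varepsilon>0$, or some $\varepsilon^{-\alpha_i}f(\boldsymbol c,\varepsilon)$ has a finite nonzero limit as $\varepsilon\downarrow0$.

The last lemma is a routine consequence of these facts. We include a proof for completeness.

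**Lemma 7.1** *Let $\mathscr U$ be an open ball, and let $f:\mathscr U\times(0,\eta)\to\mathbb R$ be $C^1$ and definable in a polynomially bounded structure. For every $\boldsymbol c$ in an open dense subset of $\mathscr U$,*

$$\|\nabla_{\boldsymbol c}f(\boldsymbol c,\varepsilon)\|+\varepsilon\,|\partial_\varepsilon f(\boldsymbol c,\varepsilon)|=O(|f(\boldsymbol c,\varepsilon)|)\quad\text{as }\varepsilon\downarrow0.\tag{26}$$

***Proof*** The set of $\boldsymbol c$ satisfying (26) is definable. By (O4), it suffices to prove (26) almost everywhere.

For an integer $N>1/\eta$, the set of $\boldsymbol c$ with $f(\boldsymbol c,\cdot)=0$ on $(0,1/N)$ is definable, so its boundary has measure zero. At its interior points, both sides of (26) vanish for small $\varepsilon$.

It remains to fix an exponent $\alpha$ from (O6), put $\varphi=\varepsilon^{-\alpha}f$, and consider those $\boldsymbol c$ at which $\varphi$ has a finite nonzero limit. At such a point, $\varepsilon\,\partial_\varepsilon\varphi$ has a limit by (O2). This limit is $0$, since otherwise integration would show that $\varphi$ is unbounded. Hence $\varepsilon\,\partial_\varepsilon f/f\to\alpha$.

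Let $\partial_i$ be a coordinate derivative in $\boldsymbol c$. On each line parallel to the $i$th axis, the sets where $\partial_i\varphi(\cdot,\varepsilon)$ is positive or negative have boundedly many components. By (O2), the bound is uniform in the line and in $\varepsilon$. The variation of $\arctan\varphi$ on each component is at most $\pi$. Fubini's theorem gives

$$\sup_{0<\varepsilon<\eta}\int_{\mathscr U}\frac{|\partial_i\varphi(\boldsymbol c,\varepsilon)|}{1+\varphi(\boldsymbol c,\varepsilon)^2}\,\mathrm d\boldsymbol c<\infty.$$

The integrand has a pointwise limit as $\varepsilon\downarrow0$ by (O2). By Fatou's lemma, this limit is finite almost everywhere. So for almost every $\boldsymbol c$ under consideration, $\partial_i\varphi=O(1)$, and therefore $\partial_if=O(\varepsilon^\alpha)=O(|f|)$. □
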